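# Individually Fair Learning with One Objection per Auditor

Claude

*Autonomous unpublished manuscript*

## Abstract

Bechavod and Roth (2022) learn individually fair classifiers from one-sided labels and a panel of auditors. Each round has $k$ individuals, and the panel reports a pair on which at least $q$ of its members object. An individual auditor, however, is asked to name only one objectionable pair. We determine what can be learned when these individual reports are all the fairness feedback available. The answer is governed by a Turán number $N=\Theta(k^2)$.

If auditors choose their pair by any deterministic rule, sublinear regret and unfairness are possible exactly when the quorum defining the benchmark is lowered from $q$ to at most $\lceil q/N\rceil$. For small panels this gives every member a veto. Independent randomization restores the original benchmark, but multiplies the number of unfair rounds by $N^q$, and no independent rule does better. A shared random ordering of the pairs reduces the factor to $N$. Among all protocols in which each auditor sends $B$ bits, the optimal factor is $1+N/B$. For a fixed fairness tolerance, our bounds on unfair rounds match up to logarithmic factors. The upper bounds use one-sided labels, and the lower bounds hold even when all labels are revealed.

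## 1 Introduction

A lender who wants to treat similar applicants similarly (Dwork et al., 2012) needs someone to say which applicants are similar. People can seldom write down a similarity metric, but they can often point to two decisions that look inconsistent. Bechavod, Jung and Wu (2020) showed that this is enough for online learning: an auditor only has to name one unfairly treated pair per round.

Relying on one auditor hands that person's biases to the learner. Bechavod and Roth (2022) therefore introduced panels, in which a pair counts as unfairly treated when a quorum of members object to it. Their learner competes with the best policy that no quorum rejects, so an eccentric member cannot shrink the benchmark. They show that on each pair a panel behaves like one representative auditor. They also remark that changing the quorum leaves each member's task unchanged (their Lemma 4.1 and Remark 2.5).

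There is a gap between the two notions. Their auditor outputs one of her objections (Definition 2.2), while their panel outputs a pair common to many members' full objection sets (Definition 2.4). All members may object to the same pair while each names a different one. Their theorems take the panel's output as given and are unaffected by this. We ask how far the theorems can be strengthened to use only what individual auditors report.

Missing a violation in one round does not settle the question. The learner has many rounds, can experiment with its policy, and can instruct auditors on which objection to name. Our lower bounds allow all of this.

### 1.1 Overview of Results

A panel has $m$ members, and a round is unfair if $q$ of them object to the same pair. The benchmark consists of the policies that never draw $q'$ objections on a pair, at a tolerance that is smaller by $\epsilon$. The original problem is $q'=q$, while $q'=1$ lets any member veto a benchmark policy (Section 2).

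We reduce learning, in both directions, to detecting a quorum (Section 3). With an ideal panel, the optimal number of unfair rounds for a hypothesis class $\mathcal H$ is $\tilde\Theta(\epsilon^{-2}\log|\mathcal H|)$ in the worst case. A reporting scheme multiplies this number by an *overhead*, up to the trivial cap of $T$ rounds. The upper bounds come with $\tilde O(\sqrt T)$ regret, and the lower bounds hold even if a small linear regret is permitted.

We then compute the best overhead for three kinds of scheme (Section 4). Below, $N=\Theta(k^2)$ is the largest number of pairs that can be objectionable at once, and $\mathrm{kl}$ is the binary relative entropy.

| Each auditor sends | Benchmark | Optimal overhead |
|---|---|---|
| one pair, deterministically | $q'\le\lceil q/N\rceil$ | $1$ |
| one pair, deterministically | $q'>\lceil q/N\rceil$ | regret or unfairness is linear in $T$ |
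| one pair, independently at random | $q'=q\ge2$ | $\Theta(N^q)$ |
| one pair, independently at random | $q\to\infty$, $q'/q\to z\in(1/N,1]$ | $\exp\big(q\,\mathrm{kl}(z\Vert 1/N)+o(q)\big)$ |
| $B$ bits, coordinated | $q'=q\ge2$ | $\Theta(1+N/B)$ |
| $B$ bits, coordinated | $\frac m3\le q'\le q\le\frac{2m}3$, $m\ge72\ln(32N)$ | $\tilde\Theta\Big(1+\frac{N}{B(1+(q-q')^2/m)}\Big)$ |

For example, take ten individuals per round and tolerance $0.1$, so that $N=45$. With deterministic reports, a majority panel of up to 89 members supports only the veto benchmark. A majority panel of nine has overhead of order $45^5$ with independent reports. Its overhead is at most $45$ if every member names her first objection in a shared random order.

### 1.2 Related Work

Gillen et al. (2018) began the study of online learning with a fairness auditor, who in their model lists all violations. Bechavod, Jung and Wu (2020) reduced this to one violation. Bechavod and Roth (2022) added panels and the one-sided label feedback of Helmbold et al. (2000), and bounded both regret and unfairness by $O(T^{4/5})$.

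The closest later work is Bechavod (2024), who treats general monotone aggregation rules and improves the oracle-efficient rates. He observes, by analogy with Condorcet's paradox, that single reports can miss a quorum. He therefore requires every member without a veto to supply her full $k\times k$ objection matrix. We turn that observation into an exact threshold for learning. We also show that the matrices are unnecessary, and find the cost of doing without them. We know of no earlier learning guarantee or lower bound for quorums $q\ge2$ under single reports.

Restricted ballots have been studied in social choice (Conitzer and Sandholm, 2005; Chierichetti and Kleinberg, 2011), as has sampling of voters (Bhattacharyya and Dey, 2015). Our three regimes parallel deterministic, private-coin and public-coin simultaneous communication (Newman and Szegedy, 1996).

We borrow several tools. The shared ordering is the min-wise sampling of Broder (1997). One lower bound uses the hardness of set disjointness. Another adapts the hide-and-seek problem of Shamir (2014); see also Braverman et al. (2016). Our learner combines the shifted loss and penalty term of Bechavod and Roth with implicit exploration (Neu, 2015). Its geometric reweighting of the two objectives is in the spirit of the exponential potential of Sinha and Vaze (2024).

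## 2 Preliminaries

Let $\mathcal H$ be a finite class of functions $\mathcal X\to\{0,1\}$ that contains a constant function. A policy is a distribution $\pi\in\Delta\mathcal H$, and $\pi(x)=\Pr_{h\sim\pi}[h(x)=1]$. Fix integers $k,T\ge2$ and $1\le q'\le q\le m$, a tolerance $\alpha\in(0,1)$, and a slack $\epsilon\in[0,\alpha]$.

### 2.1 Objections and Reporting Schemes

A *batch* is a tuple $\bar x=(x^1,\dots,x^k)$. A *pair* is an ordered pair $e=(s,l)$ of distinct indices, and $\mathrm{gap}_\pi(e)=\pi(x^s)-\pi(x^l)$.

**Definition 2.1 (Objection set).** An auditor has a symmetric function $d:\mathcal X^2\to[0,1]$, which need not be a metric. Write $d(e)=d(x^s,x^l)$. Her objection set is $V=\{e:\mathrm{gap}_\pi(e)>d(e)+\alpha\}$.

The *public history* consists of the current policy and all earlier policies, batches, labels and messages. Auditors carry no other information between rounds.

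**Definition 2.2 (Independent ballots).** An auditor with an empty objection set is silent. Every other auditor names one pair in her set. She draws it according to a *rule*, which may depend on her position in the panel, her distance function, the batch and the public history. The draws use fresh, independent coins. The learner sees who named what. The ballots are *deterministic* if no coins are used.

Naming the worst violation is a deterministic rule. So is naming the first objection in a publicly announced order.

**Definition 2.3 (Coordinated audits).** After the panel is chosen, the learner and the auditors run an interactive communication protocol with shared randomness. Each auditor knows her own distance function and sends at most $B\ge1$ bits in total, counting messages to other auditors. The learner's messages are unrestricted.

A *reporting scheme* is a choice of rules or of such protocols. It may be designed together with the learner.

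### 2.2 Online Learning from Individual Reports

> **Algorithm 1: Learning from individual reports with one-sided labels**
>
> For $t=1,\dots,T$:
> 1. The learner deploys $\pi^t\in\Delta\mathcal H$.
> 2. Knowing $\pi^t$ and the past, the environment chooses a batch $\bar x^t$, labels $\bar y^t$ and $m$ auditors. The batch is revealed.
> 3. The auditors report on $(\pi^t,\bar x^t)$ through the reporting scheme.
> 4. The learner draws $h^t\sim\pi^t$ and sees the labels of the individuals that $h^t$ accepts.

Only step 3 differs from the protocol of Bechavod and Roth. Let $\mathrm{Err}^t(\pi)=\sum_{s=1}^k|\pi(x^{t,s})-y^{t,s}|$ be the expected number of errors of $\pi$ in round $t$.

**Definition 2.4 (Unfairness and regret).** A round is *unfair* if some pair lies in at least $q$ objection sets. Let $\mathrm{Viol}$ be the number of unfair rounds. Let $Q_{q'}$ be the set of policies $\pi$ such that, in every round and on every pair $e$, fewer than $q'$ auditors have $\mathrm{gap}_\pi(e)>d(e)+\alpha-\epsilon$. Define
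$$\mathrm{Reg}=\sum_t\mathrm{Err}^t(\pi^t)-\min_{\pi\in Q_{q'}}\sum_t\mathrm{Err}^t(\pi).$$

The constant hypothesis always belongs to $Q_{q'}$. For $q'=q=\lceil\gamma m\rceil$, this set is the benchmark $Q_{\alpha-\epsilon,\gamma}$ of Bechavod and Roth.

### 2.3 Active Pairs and Staircases

Set
$$r=\lceil1/\alpha\rceil,\qquad \rho=1-(r-1)\alpha\in(0,\alpha].$$
Divide $[k]$ as evenly as possible into *levels* $0,\dots,r-1$, some of which are empty if $k<r$. Let $\lambda(s)$ be the level of $s$. Define the *staircase* $v$ and its set of descending pairs by
$$v_s=\frac{\lambda(s)}{r-1},\qquad P=\{(s,l):\lambda(s)>\lambda(l)\},\qquad N=|P|.$$
Thus $N$ is the number of edges of the $r$-partite Turán graph on $k$ vertices, and $\lfloor k^2/4\rfloor\le N\le\binom k2$.

Call a pair *active* if its gap exceeds $\alpha$. Only active pairs can draw objections.

**Lemma 2.5.** Every policy has at most $N$ active pairs on every batch.

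*Proof.* Cut $[0,1]$ into $r$ intervals of length $1/r\le\alpha$. The two predictions in an active pair lie in different intervals, and the reversed pair is not active. Among partitions of $[k]$ into $r$ parts, the balanced one separates the most pairs. ∎

**Lemma 2.6.** Let $z,z'\in[0,1]^k$ be prediction vectors that are constant on each level. Under the labels $y^s=\mathbb 1[z_s<z'_s]$, the error of $z$ exceeds that of $z'$ by $\|z-z'\|_1$. If $(z'_s-z'_l)-(z_s-z_l)\ge\zeta$ for some $(s,l)\in P$, this excess is at least $\zeta k/(2r)$.

*Proof.* The excess is $\sum_s(1-2y^s)(z_s-z'_s)=\|z-z'\|_1$. Under the last hypothesis, $|z_s-z'_s|+|z_l-z'_l|\ge\zeta$. The indices $s$ and $l$ lie in different levels, each of size at least $\max\{1,\lfloor k/r\rfloor\}\ge k/(2r)$. ∎

## 3 Reduction to Detecting a Quorum

This section shows that the cost of a reporting scheme is controlled by a testing problem involving no hypotheses or labels.

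### 3.1 Detecting and Hiding a Quorum

**Definition 3.1 (Detection).** A scheme *detects with probability $p$* if the learner can extract at most one *certified* pair from each audit, with two properties.

1. Except with probability $1/T$ over the whole run, every certified pair lies in at least $q'$ objection sets.
2. In an unfair round, a pair is certified with probability at least $p$, conditionally on everything before the audit.

**Definition 3.2 (Fooling).** Consider $L$ successive audits whose set of active pairs is $P$. Before each audit, a *tester* supplies the public history, policy and batch. It also supplies a public family $(d_V)_{V\subseteq P}$ in which $d_V$ has objection set $V$. An *opponent* who knows a bit $\theta$ then secretly gives the auditors functions $d_{V_1},\dots,d_{V_m}$, subject to these conditions:

- if $\theta=0$, some pair lies in at least $q$ of the sets;
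- if $\theta=1$, every pair lies in fewer than $q'$ of the sets.

The tester plays the learner's part in the audit. The scheme is *$L$-foolable* if the opponent has a randomized strategy such that, for every tester, the laws of the tester's view under $\theta=0$ and $\theta=1$ are within total variation distance $1/8$.

Every scheme is $0$-foolable.

### 3.2 Reduction

**Theorem 3.3.** Let $\epsilon>0$ and $\Lambda=\ln((|\mathcal H|+1)T^2)$. If a scheme detects with probability $p$, some learner with one-sided labels achieves, against every environment,
$$\mathbb E\,\mathrm{Reg}\le16k\sqrt{\Lambda T}+k,\qquad \mathbb E\,\mathrm{Viol}=O\Big(\frac1p\cdot\frac{\Lambda\log T}{\epsilon^2}\Big).$$

The proof is in Appendix A. The main result of this section is the converse.

**Theorem 3.4.** Let $0<\epsilon\le\epsilon_0:=\rho/(8r)$, and let $D\ge1$ be an integer. There is a class with $\ln|\mathcal H|\le3D\ln(1/\epsilon)$ for which the following holds. For every learner using an $L$-foolable scheme, even one that sees all labels after each round, some environment forces
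$$\mathbb E\,\mathrm{Reg}>\frac{\epsilon kT}{16r}\qquad\text{or}\qquad\mathbb E\,\mathrm{Viol}\ge\frac1{64}\min\Big\{T,\ (L+1)\,\frac{D\epsilon_0^2}{\epsilon^2}\Big\}.$$

Accordingly, we say that a scheme has *overhead at most $1/p$* if it detects with probability $p$. It has *overhead at least $L+1$* if it is $L$-foolable. When these quantities agree, the two theorems match up to logarithmic factors and a constant depending on $\alpha$.

**High-level proof idea.** We build many batches, each with a hidden bit that determines how steep a staircase is fair on it. A learner that plays a shallow staircase accumulates regret. A learner that plays a steep one is unfair with constant probability, and typically needs more than $L$ such rounds to find out. The environment moves to a new batch as soon as the current bit becomes predictable.

We first construct the class. Put $u_0=1-\rho/2-4r\epsilon$ and $u_1=1-\rho/2+4r\epsilon$, so that $1-\rho\le u_0<u_1\le1$.

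**Lemma 3.5.** For some $n\ge D\epsilon_0^2/(2\epsilon^2)$, there are $n$ disjoint batches $(x_{i,1},\dots,x_{i,k})$ and a class $\mathcal H$ with $|\mathcal H|\le\epsilon^{-3D}$ such that:

1. every hypothesis is constant on each level of each batch;
2. for every $\theta\in\{0,1\}^n$, some policy $\pi_\theta$ satisfies $\pi_\theta(x_{i,s})=u_{\theta_i}v_s$ for all $i,s$.

*Proof.* Let $n_0$ be the largest power of two not exceeding $(\epsilon_0/\epsilon)^2$, and let $n=Dn_0$. Let $A_1,\dots,A_{n_0}$ be the rows of the Sylvester–Hadamard matrix, where $A_1$ is all ones. If $\|z\|_\infty\le n_0^{-1/2}$, then $z=\sum_jc_jA_j$ with $\|c\|_1\le\sqrt{n_0}\|c\|_2=\|z\|_2\le1$. Hence $z\in\mathrm{conv}\{\pm A_j\}$.

Let $G\subseteq\{0,1\}^n$ consist of all concatenations of $D$ vectors of the form $(\mathbf 1\pm A_j)/2$. Its convex hull contains $\mathbf 1$, and also the cube with center $1/2$ and half-width $1/(2\sqrt{n_0})$. Mixing these with weights $1-\rho$ and $\rho$ gives the cube with center $1-\rho/2$ and half-width $\rho/(2\sqrt{n_0})\ge4r\epsilon$. Thus $\{u_0,u_1\}^n\subseteq\mathrm{conv}\,G$.

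Let $\mathcal H$ consist of the zero function and the functions
$$h_{g,j}(x_{i,s})=g_i\cdot\mathbb 1[\lambda(s)\ge j],\qquad g\in G,\ j\in[r-1].$$
Then $|\mathcal H|\le r(2n_0)^D\le\epsilon^{-3D}$. To obtain $\pi_\theta$, draw $j$ uniformly, and independently draw $g$ with mean $(u_{\theta_i})_{i\le n}$. ∎

Call a policy *bold* on batch $i$ if its gap on every $(s,l)\in P$ exceeds $u_0(v_s-v_l)+\epsilon$. Otherwise call it *cautious*. For $V\subseteq P$, define the symmetric function $d_V$ by
$$d_V(x_{i,s},x_{i,l})=u_0(v_s-v_l)-\alpha+\epsilon\qquad\text{for }(s,l)\in V,$$
with value $1$ on all other pairs of distinct individuals and $0$ on the diagonal. These values lie in $[0,1]$, because $u_0/(r-1)\ge\alpha\ge\epsilon$. Against a bold policy, the active pairs are exactly $P$, and $d_V$ has objection set exactly $V$.

Fix the learner. Let $F_t$ be the public history just after $\pi^t$ is deployed. The conditional probabilities below are defined recursively in $t$.

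> **Algorithm 2: The environment**
>
> Draw $\theta\in\{0,1\}^n$ uniformly and open batch 1. In round $t$:
> 1. Let $i$ be the open batch, if any. Close it if it has had $L+1$ bold rounds. Otherwise, close it *early* if $\Pr[\theta_i=0\mid F_t]\notin[1/4,3/4]$. On closing a batch, open the next one, if any.
> 2. Present the open batch, again denoted $i$. If none remains, present batch $i=n$ and call the round *idle*. A round that is not idle is bold or cautious according to $\pi^t$.
> 3. Set $y^{t,s}=\mathbb 1\big[\pi^t(x_{i,s})<\mathbb E[\pi_\theta(x_{i,s})\mid F_t]\big]$.
> 4. In a cautious or idle round, give every auditor $d_\emptyset$. In the first $L$ bold rounds of batch $i$, follow a fresh copy of the opponent with bit $\theta_i$. In its next bold round, give everyone $d_P$ if $\theta_i=0$, and $d_\emptyset$ otherwise.

A newly opened batch has posterior $1/2$. The posterior of the presented batch therefore lies in $[1/4,3/4]$ in every round that is not idle. Let $T_b$ and $T_c$ count the bold and cautious rounds.

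**Lemma 3.6.** $\mathbb E\,\mathrm{Viol}\ge\frac14\mathbb E\,T_b$ and $\mathbb E\,\mathrm{Reg}\ge\frac{\epsilon k}{2r}\mathbb E\,T_c$.

*Proof.* The batch, labels and type of round $t$ are determined by $F_t$. A bold round is unfair if $\theta_i=0$, which has conditional probability at least $1/4$. This gives the first bound.

Next, $\pi_\theta\in Q_{q'}$ always. At tolerance $\alpha-\epsilon$, an auditor with function $d_V$ can object to $\pi_\theta$ only on pairs in $V$. If $\theta_i=0$, the gap on such a pair equals $d_V(e)+\alpha-\epsilon$, so she does not object. If $\theta_i=1$, each pair lies in fewer than $q'$ sets.

Apply Lemma 2.6 with $z_s=\pi^t(x_{i,s})$ and $z'_s=\mathbb E[\pi_\theta(x_{i,s})\mid F_t]$. It shows that $\mathbb E[\mathrm{Err}^t(\pi^t)-\mathrm{Err}^t(\pi_\theta)\mid F_t]\ge0$ in every round. In a cautious round, $z'=uv$ for some
$$u\ge u_0+\tfrac14(u_1-u_0)=u_0+2r\epsilon.$$
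Hence $z'_s-z'_l\ge u_0(v_s-v_l)+2\epsilon$ for every $(s,l)\in P$. Some such pair has $z_s-z_l\le u_0(v_s-v_l)+\epsilon$, so Lemma 2.6 applies with $\zeta=\epsilon$. Summing over rounds gives the second bound. ∎

**Lemma 3.7.** Each batch is closed early with probability at most $1/4$.

*Proof.* Condition on the public history at the moment batch $i$ is opened. The bit $\theta_i$ and the coins of its opponent are independent of this history and of the learner's private state.

A tester can sample that state and simulate the interaction from then on. The labels and closing decisions are functions of the public history, and cautious rounds use a known panel. The tester needs the opponent only in bold rounds. It stops when the batch closes, the horizon ends, or the $(L+1)$-st bold round is about to be audited. It therefore uses at most $L$ audits.

Let $F$ be the public history at the stopping time, and let $\mu=\Pr[\theta_i=0\mid F]$. Since the prior is uniform, the total variation distance between the two conditional laws of $F$ equals $\mathbb E|2\mu-1|$. This is at most $1/8$. Early closure implies $|2\mu-1|>1/2$, so Markov's inequality gives the claim. ∎

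*Proof of Theorem 3.4.* Suppose $\mathbb E\,\mathrm{Reg}\le\epsilon kT/(16r)$. Lemma 3.6 gives $\mathbb E\,T_c\le T/8$, so $\Pr[T_c>T/2]\le1/4$. By Lemma 3.7, more than $n/2$ batches are closed early with probability at most $1/2$.

With probability at least $1/4$, neither event occurs. In that case, if no round is idle, then $T_b\ge T/2$. If some round is idle, then at least $n/2$ batches had $L+1$ bold rounds. Thus $\mathbb E\,T_b\ge\frac18\min\{T,n(L+1)\}$. The first bound of Lemma 3.6 and the bound on $n$ finish the proof. ∎

## 4 Bounds for Specific Reporting Schemes

For ballots, the learner certifies a pair whenever at least $q'$ auditors name it. Such a pair always lies in $q'$ objection sets.

### 4.1 Deterministic Ballots

**Theorem 4.1.**

1. If $q'\le\lceil q/N\rceil$, single-pair reports have overhead at most $1$, however the pairs are selected.
2. Suppose $q'>\lceil q/N\rceil$. There is a class of $r$ hypotheses such that, for all $\epsilon\in[0,\alpha]$, all deterministic rules and every learner, there are environments $E_0,E_1$ with
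$$\mathbb E_{E_0}\mathrm{Viol}+\frac{2r^2}{\rho k}\,\mathbb E_{E_1}\mathrm{Reg}\ge T.$$

The condition in part 2 is equivalent to $q\le N(q'-1)$. Different auditors may follow different rules, and the rules need not come from rankings. A serial dictatorship with capacities defeats all of them.

**Lemma 4.2.** Suppose $q\le N(q'-1)$. Let $\sigma_1,\dots,\sigma_q$ each select an element from every nonempty subset of $P$. There are sets $V_1,\dots,V_q$ with a common element such that no pair occurs $q'$ times among $\sigma_1(V_1),\dots,\sigma_q(V_q)$.

*Proof.* Let $V_a$ consist of the pairs selected fewer than $q'-1$ times by auditors $1,\dots,a-1$. It is nonempty because $a-1<N(q'-1)$. By construction, no pair is selected $q'$ times. The sets are decreasing, so any element of $V_q$ belongs to all of them. ∎

*Proof of Theorem 4.1.* In part 1 we have $q>N(q'-1)$. An unfair round produces at least $q$ ballots, and by Lemma 2.5 they fall on at most $N$ pairs. Some pair is therefore named $q'$ times.

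For part 2, use one batch of distinct individuals throughout. The class consists of the zero function and $h_j(x^s)=\mathbb 1[\lambda(s)\ge j]$ for $j\in[r-1]$. The uniform mixture $\pi^*$ of the $h_j$ predicts $v$. Both environments use the labels $y^{t,s}=\mathbb 1[\pi^t(x^s)<v_s]$. In this proof, let $d_V$ be $0$ on the pairs in $V$ and their reversals, and $1$ on all other pairs.

If some pair in $P$ is not active, both environments give everyone $d_\emptyset$. Otherwise $d_V$ has objection set $V$ for every $V\subseteq P$, so the current rules define functions $\sigma_a(V)$. Take the sets from Lemma 4.2. For $a\le q$, environment $E_0$ gives auditor $a$ the function $d_{V_a}$, and $E_1$ gives her $d_{\{\sigma_a(V_a)\}}$. The other auditors receive $d_\emptyset$.

An auditor with one objection must name it. The learner's view thus has the same law in both environments. In $E_0$, every round in which all of $P$ is active is unfair.

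In $E_1$ we have $\pi^*\in Q_{q'}$, and by Lemma 2.6 every round has nonnegative regret against $\pi^*$. Each gap of $\pi^*$ on $P$ is at least $1/(r-1)\ge\alpha+\rho/r$. A round in which some pair of $P$ is inactive therefore costs at least $\rho k/(2r^2)$. Every round is of one of these two types, which proves the inequality. ∎

The quadratic loss in the quorum persists without adaptivity, label noise or non-metric auditors.

**Corollary 4.3.** Let $\alpha<1/2$ and $q\le\lfloor k^2/4\rfloor(q'-1)$. Suppose each auditor's ballot is a fixed function of her objection set. Then every learner has linear expected regret or linear expected unfairness on one of two instances. In each, $|\mathcal H|=2$, the batch, labels and panel never change, and all distance functions are metrics.

*Proof.* Let $\mathcal H=\{0,h\}$, where $h$ accepts $\lceil k/2\rceil$ of the individuals, and let $h$ give the labels. Apply Lemma 4.2 to the $\lfloor k^2/4\rfloor$ pairs on which $h$ has gap $1$. Define the two panels as above, with distance $1/2$ in place of $0$. All distances between distinct individuals lie in $\{1/2,1\}$, so the triangle inequality holds.

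If the learner puts weight more than $1/2+\alpha$ on $h$, both panels cast the same ballots and the round is unfair in $E_0$. Otherwise both panels are silent, and the learner's error is at least $(1/2-\alpha)k/2$. In $E_1$, the hypothesis $h$ belongs to $Q_{q'}$ and makes no errors. ∎

### 4.2 Independent Ballots

Random ballots occasionally coincide, which makes learning possible. Beyond the threshold of Theorem 4.1, every rule pays exponentially in the size of the panel.

**Theorem 4.4.**

1. If each auditor names a uniformly random objection, the overhead is at most $1/\Pr[\mathrm{Bin}(q,1/N)\ge q']$. For $q'=q$ this is $N^q$.
2. If $q'=q\ge2$, all independent rules have overhead at least $N^q/32$.
3. If $q'>\lceil q/N\rceil$, all independent rules have overhead at least
$$\frac1{8N}\exp\Big(q\,\mathrm{kl}\Big(\frac{q'-1}q\,\Big\Vert\,\frac1N\Big)\Big).$$

One might hope to learn from the pattern of ballots even when no $q'$ of them agree. The next lemma rules this out.

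**Lemma 4.5.** Suppose that for all independent rules there are sets $V_1,\dots,V_q\subseteq P$, with a common element, on which some pair is named $q'$ times with probability at most $p$. Then every scheme of independent ballots is $\lfloor1/(8p)\rfloor$-foolable.

*Proof.* Assume $p\le1/8$, since otherwise there is nothing to prove. In each audit the opponent computes such sets for the current rules, and gives auditors $q+1,\dots,m$ the empty set. If $\theta=0$, it uses the computed sets.

If $\theta=1$, it samples the ballots $(e_1,\dots,e_q)$ that those sets would produce, conditioned on no pair being named $q'$ times. It gives auditor $a$ the set $\{e_a\}$, which forces her to name $e_a$. This choice is legal, and the conditioning changes the law of the ballots by at most $p$ in total variation. Coupling the audits one at a time bounds the distance after $L$ audits by $Lp$. ∎

*Proof of Theorem 4.4.* For part 1, take a pair with $q$ objectors. By Lemma 2.5, each of them names it independently with probability at least $1/N$.

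For the lower bounds, write $\sigma_a(e\mid V)$ for the probability that auditor $a$ names $e$ when her function is $d_V$.

For part 2, choose $(e,V_1,V_2)$ uniformly subject to
$$V_1\cap V_2=\{e\},\qquad|V_1|=\lceil(N+1)/2\rceil,\qquad|V_2|=\lfloor(N+1)/2\rfloor,$$
and put $V_a=P$ for $3\le a\le q$. Conditionally on any one set $V_a$, the pair $e$ is uniform in $V_a$. Hence $Z_a=|V_a|\,\sigma_a(e\mid V_a)$ has mean $1$. Some outcome has $\sum_aZ_a\le q$, and then $\prod_aZ_a\le1$ by the AM–GM inequality. Only $e$ can be named by all $q$ auditors, and this happens with probability
$$\prod_a\sigma_a(e\mid V_a)\le\prod_a\frac1{|V_a|}\le\frac4{N^q}.$$
Now apply Lemma 4.5.

For part 3, we use a fractional version of Lemma 4.2. Define recursively
$$V_a=\Big\{e\in P:\sum_{b<a}\sigma_b(e\mid V_b)<\frac qN\Big\}.$$
These sets decrease from $V_1=P$. They are nonempty because the sums add up, over all $e$, to $a-1<q$. So they have a common element.

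Fix $e$, and let $a$ be the last auditor with $e\in V_a$. Later auditors never name $e$. If $e$ is named $q'$ times, it is therefore named at least $q'-1$ times by auditors before $a$. That count is a sum of at most $q$ independent Bernoulli variables, with total mean below $q/N\le q'-1$. By the Chernoff–Hoeffding bound, it reaches $q'-1$ with probability at most $\exp(-q\,\mathrm{kl}(\frac{q'-1}q\Vert\frac1N))$. Take a union bound over $e$ and apply Lemma 4.5. ∎

Recall the standard estimate $\Pr[\mathrm{Bin}(q,1/N)=q']\ge\exp(-q\,\mathrm{kl}(\frac{q'}q\Vert\frac1N))/(q+1)$. With it, parts 1 and 3 identify the exact exponent. If $N$ is fixed, $q\to\infty$ and $q'/q\to z\in(1/N,1]$, the optimal overhead is $\exp(q\,\mathrm{kl}(z\Vert1/N)+o(q))$. Uniform ballots attain it.

### 4.3 Coordinated Audits

The exponential cost disappears if the auditors share coins that the environment cannot foresee.

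**Theorem 4.6.**

1. Suppose the learner draws a fresh uniform ordering of the active pairs, and each auditor names her first objection in that ordering. The overhead is at most $N$.
2. Some $B$-bit protocol has overhead at most $\max\{1,N/B\}$.
3. If $q'=q\ge2$, every $B$-bit protocol has overhead $\Omega(1+N/B)$.

A ballot takes $\lceil\log_2(N+1)\rceil$ bits. The shared ordering is therefore within a factor $O(\log k)$ of every scheme that uses one pair per auditor. Part 3 relies on the following result.

**Theorem 4.7 (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).** There is a constant $c_0>0$ with the following property. Any public-coin two-party protocol that decides whether two subsets of $[N]$ intersect, with error at most $1/3$ on every input, uses at least $c_0N$ bits in the worst case.

*Proof of Theorem 4.6.* A pair with $q$ objectors comes first in the ordering with probability at least $1/N$, and then all its objectors name it. This proves part 1.

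For part 2, choose $B$ active pairs uniformly, or all of them if there are fewer. Ask every auditor for a vote on each, and certify a pair with at least $q'$ objections if there is one.

For part 3, put $b=c_0N/201$ and consider a finite zero-sum game. One player picks a deterministic two-party protocol of at most $b$ bits, together with a set of accepting transcripts. The other picks an intersecting input and a disjoint input. The payoff is the acceptance indicator on the first input minus that on the second.

Suppose the value exceeded $1/8$. Then some randomized protocol would accept every intersecting input with probability at least $1/8$ higher than every disjoint input. Repeating it 200 times and thresholding would decide disjointness with error at most $\exp(-400/256)<1/3$, contradicting Theorem 4.7.

By the minimax theorem, there are thus distributions $\nu_0$ on intersecting inputs and $\nu_1$ on disjoint inputs under which the transcripts of every $b$-bit protocol are within total variation distance $1/8$.

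The opponent draws $(V_1,V_2)\sim\nu_\theta$ once and reuses it in every audit. It gives auditors $3,\dots,q$ the set $P$, and the rest the empty set. Some pair has $q$ objectors exactly when $V_1$ and $V_2$ intersect. Once all coins of the tester and the protocols are fixed, $L$ audits form a two-party protocol between auditors 1 and 2 with at most $2BL$ bits. The scheme is therefore $\lfloor b/(2B)\rfloor$-foolable. ∎

Finally, we determine how much a lower benchmark quorum helps coordinated auditors. Up to logarithmic factors, it begins to help only when $q-q'$ exceeds $\sqrt m$.

**Theorem 4.8.** Let $\Gamma=(q-q')^2/m$. Some $B$-bit protocol has overhead
$$O\Big(1+\frac N{B\,(1+\Gamma/\ln(NT))}\Big).$$
If $m/3\le q'\le q\le2m/3$ and $m\ge72\ln(32N)$, every $B$-bit protocol has overhead
$$\Omega\Big(1+\frac N{B\,(\Gamma+\ln(32N))}\Big).$$

*Proof.* For the upper bound, put $\Delta=q-q'+1$ and $J=\min\{m,\lceil2(m/\Delta)^2\ln(NT^2)\rceil\}$. Draw $\lfloor m/J\rfloor$ disjoint groups of $J$ auditors uniformly. Independently choose $B\lfloor m/J\rfloor$ active pairs uniformly, or all of them if there are fewer, and assign at most $B$ to each group. A pair *passes* if at least a fraction $(q-\Delta/2)/m$ of its group objects. Certify one passing pair, if there is any.

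We use Hoeffding's (1963) inequality for sampling without replacement. A chosen pair with fewer than $q'$ objectors passes with probability at most $1/(NT^2)$. A chosen pair with at least $q$ objectors fails with at most that probability. Both probabilities are zero if $J=m$. Definition 3.1 therefore holds with $p=\frac12\min\{1,B\lfloor m/J\rfloor/N\}$. The bound follows because
$$\lfloor m/J\rfloor\ge\max\Big\{1,\ \frac{\Delta^2}{8m\ln(NT^2)}\Big\}.$$

For the lower bound, put
$$w=\sqrt{\tfrac m2\ln(32N)}\le\frac m{12},\qquad\beta_1=\frac{q'-w}m,\qquad\beta_0=\frac{q+w}m,\qquad\delta=\beta_0-\beta_1.$$
Both $\beta_0$ and $\beta_1$ lie in $[1/4,3/4]$. Write $X_{a,e}=\mathbb 1[e\in V_a]$. Under $\nu_1$, these bits are independent with mean $\beta_1$. The law $\nu_{0,e}$ is the same, except that the bits $X_{1,e},\dots,X_{m,e}$ have mean $\beta_0$. Let $\nu_0$ be the uniform mixture of the $\nu_{0,e}$.

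By Hoeffding's inequality and a union bound, a draw from $\nu_\theta$ is legal for $\theta$ except with probability $1/32$. The opponent draws once from $\nu_\theta$, conditioned on legality, and reuses the sets. It suffices to show that the transcripts under the unconditioned laws are within distance $1/16$.

Fix all coins, and let $Z$ be the transcript of $L$ audits, which has at most $LmB$ bits. Expectations and mutual information below are taken under $\nu_1$. The inputs leading to a given transcript form a product set across auditors, so the auditors' inputs remain independent given $Z$. The likelihood ratio of $Z$ under $\nu_{0,e}$ relative to $\nu_1$ is therefore $\prod_a(1+U_{a,e})$, where
$$U_{a,e}=\frac{\delta\,(\mathbb E[X_{a,e}\mid Z]-\beta_1)}{\beta_1(1-\beta_1)}.$$

We have $\mathbb E\,U_{a,e}=0$ and $1+U_{a,e}\ge(1-\beta_0)/(1-\beta_1)\ge1/3$. For $1+u\ge1/3$, we have $-\ln(1+u)\le-u+u^2/(1+u)\le-u+3u^2$. Pinsker's inequality gives $\mathbb E(\mathbb E[X_{a,e}\mid Z]-\beta_1)^2\le I(X_{a,e};Z)/2$. Since $\beta_1(1-\beta_1)\ge3/16$, the transcript laws satisfy
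$$\mathrm{KL}(\nu_1^Z\Vert\nu_{0,e}^Z)\le3\sum_a\mathbb E\,U_{a,e}^2\le43\,\delta^2\sum_aI(X_{a,e};Z).$$

The bits are independent, so $\sum_{a,e}I(X_{a,e};Z)\le H(Z)\le LmB$. Averaging over $e$ and applying Pinsker's inequality again bounds the total variation distance by $\sqrt{22\delta^2LmB/N}$. This is at most $1/16$ when $L\le N/(5632\,\delta^2mB)$. The result follows from $\delta^2m\le2\Gamma+4\ln(32N)$. ∎

## 5 Conclusion and Future Directions

A panel's verdict on a given pair is that of one representative member, but finding a pair on which the panel agrees has a cost of its own. That cost depends sharply on how members choose what to report. For a majority panel and a fixed ratio $q'/q$ slightly below one, adding members raises the overhead exponentially under independent ballots. Under coordinated audits it lowers the overhead almost linearly, until the overhead is constant.

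Several questions remain. Apart from Corollary 4.3, our lower bounds use adaptive environments and distance functions that need not be metrics. The model of Bechavod and Roth permits both, and the exact threshold may change without them. The learner of Theorem 3.3 keeps a weight for every hypothesis, and we have not addressed oracle efficiency. Finally, our auditors follow their instructions. It would be useful to know which reporting schemes still work when auditors choose their objections strategically.

## A Omitted Details from Section 3

*Proof of Theorem 3.3.* If $\Lambda>T$, the constant hypothesis meets both bounds. Assume $\Lambda\le T$.

**The learner.** Let $\xi=\epsilon/4$ and $K=\lceil128\Lambda/\epsilon^2\rceil$. The learner runs phases $j=0,1,\dots$. Phase $j$ uses $\eta=2^{-j}\sqrt{\Lambda/T}\le1$, and is *completed* when $K$ pairs have been certified in it. Omitting $t$ from individuals and labels, define
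$$\ell_t(h)=\frac1k\sum_s\Big[h(x^s)(1-y^s)+\frac{1-h(x^s)}2\Big],$$
$$\hat\ell_t(h)=\frac1k\sum_s\Big[h(x^s)\frac{(1-y^s)\,h^t(x^s)}{\pi^t(x^s)+\eta}+\frac{1-h(x^s)}2\Big].$$
The estimate $\hat\ell_t$ uses only observed labels. Also $\ell_t\in[0,1]$, and differences in $\mathrm{Err}^t$ are $2k$ times differences in $\ell_t$.

If $(s,l)$ is certified in round $t$, let $c_t=1$ and $g_t(h)=h(x^s)-h(x^l)$. Otherwise let $c_t=0$ and $g_t=0$. Extend $\ell_t$ and $g_t$ linearly to policies.

Each phase starts with weights $1/|\mathcal H|$. The learner deploys the normalized weights, and after the round multiplies the weight of $h$ by $\exp(-\eta\hat\ell_t(h)-\xi g_t(h))$. Let $W_t$ be the total weight.

**One round.** Let $\mathbb E_t$ denote expectation over $h^t$, given everything before it is drawn. We claim that
$$\mathbb E_t\exp(\eta\hat\ell_t(h))\le\exp(\eta\ell_t(h)+\eta^2),\tag{1}$$
$$\mathbb E_t[W_{t+1}/W_t]\le\exp\big(-\eta\ell_t(\pi^t)-\xi g_t(\pi^t)+4\eta^2+2\xi^2c_t\big).\tag{2}$$

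For (1), convexity reduces the claim to showing $\mathbb E_t\exp(\eta\hat\ell^s)\le1+\eta\ell^s+\eta^2$, where $\hat\ell^s$ and $\ell^s$ are the $s$-th bracketed terms. This is immediate unless $h(x^s)=1$, $y^s=0$ and $z:=\pi^t(x^s)>0$. In that case, the inequality $\exp(u)\le1/(1-u)$ for $u<1$ gives
$$1+z\Big(\exp\Big(\frac\eta{z+\eta}\Big)-1\Big)\le1+\eta.$$

For (2), direct calculation and Jensen's inequality give
$$\mathbb E_t\mathbb E_{h\sim\pi^t}\hat\ell_t(h)\ge\ell_t(\pi^t)-\eta,\qquad\mathbb E_t\mathbb E_{h\sim\pi^t}\hat\ell_t(h)^2\le\frac54.$$
Apply $\exp(-u)\le1-u+u^2$ to $u=\eta\hat\ell_t(h)+\xi g_t(h)\ge-1$, and use $u^2\le2\eta^2\hat\ell_t(h)^2+2\xi^2c_t$.

**One phase.** With sums taken from the start of the phase, (1) and (2) show that
$$\exp\Big(\sum_{\tau\le t}\big[\eta\hat\ell_\tau(h)-\eta\ell_\tau(h)-\eta^2\big]\Big)\quad\text{and}\quad W_{t+1}\exp\Big(\sum_{\tau\le t}\big[\eta\ell_\tau(\pi^\tau)+\xi g_\tau(\pi^\tau)-4\eta^2-2\xi^2c_\tau\big]\Big)$$
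are nonnegative supermartingales starting at $1$. There are $|\mathcal H|+1$ of them in each phase, and at most $T$ phases. By optional stopping and Markov's inequality, except with probability $1/T$ all of them end their phases at values at most $\exp(\Lambda)$. Assume this event, and also the event in Definition 3.1(1).

Let $K_j$ be the number of certified pairs in phase $j$. The final total weight is at least the final weight of any $h$. Summing over the rounds of the phase, we obtain for every $h$
$$\eta\sum_t\big(\ell_t(\pi^t)-\ell_t(h)\big)+\xi\sum_t\big(g_t(\pi^t)-g_t(h)\big)\le3\Lambda+5\eta^2T+2\xi^2K_j\le8\Lambda+2\xi^2K_j.$$
Average this inequality over $h\sim\pi^*$, where $\pi^*$ is the best policy in $Q_{q'}$ in hindsight.

On a certified pair $e$, at least $q'$ auditors have $\mathrm{gap}_{\pi^t}(e)>d(e)+\alpha$. At least one of them has $\mathrm{gap}_{\pi^*}(e)\le d(e)+\alpha-\epsilon$. Thus $g_t(\pi^t)-g_t(\pi^*)\ge\epsilon c_t$. Writing $R_j$ for the sum of $\ell_t(\pi^t)-\ell_t(\pi^*)$ over phase $j$, we conclude that
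$$\eta R_j\le8\Lambda-\epsilon^2K_j/8.$$

**All phases.** Put $S=8\sqrt{\Lambda T}$. Every phase has $R_j\le2^jS$, and every completed phase has $R_j\le-2^jS$. All phases but the last are completed, so $\sum_jR_j\le S$ and $\mathrm{Reg}\le2kS$.

Since $R_j\ge-T$, a completed phase has $2^j\le T$. At most $K(\log_2T+2)$ pairs are therefore certified in total.

The excluded events have probability at most $1/T$ each. They add at most $2$ to the expected number of certified pairs. By Definition 3.1(2),
$$p\,\mathbb E\,\mathrm{Viol}\le K(\log_2T+2)+2.$$

It remains to account for these events in the regret. Since $\ln|\mathcal H|\le\Lambda-2\ln T$, the term $3\Lambda$ above can be replaced by $3\Lambda-2\ln T$. Doing so in phase $0$, where $\eta\le1$, improves the bound on the good event to $\mathrm{Reg}\le2k(S-2\ln T)\le2kS-k$. The excluded events contribute at most $(2/T)\cdot kT=2k$. Hence $\mathbb E\,\mathrm{Reg}\le16k\sqrt{\Lambda T}+k$. ∎
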